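# The Worst-Case Gain Threshold of an Adaptive Distributed Optimization Controller with Real-Time Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**: Tang's adaptive controller steers uncertain high-order agents to the minimizer of a sum of costs, provided that a high-gain parameter $\varepsilon$ is small. We determine how small it must be, in the worst case over time-varying basis functions and over $m$-strongly convex scalar costs with $M$-Lipschitz gradients. For agents with a common order $n$ and common feedback gains on any connected undirected graph, the threshold is $1/(M+\mu\kappa^{1/(2q)})$, up to constants depending only on the gains. Here $\kappa=M/m$, and $\mu$ is the largest Laplacian eigenvalue. The integer $q$ equals one for generic gains, but special gains give any value up to $n$. As $m\to0$, we locate the threshold within a factor $2^{1/(2q)}$. The dependence on $\kappa$ comes from bursts powered by the parameter estimate. It disappears for known dynamics, for quadratic costs, and under either of two small changes to the controller.

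## 1 Introduction

When physical agents solve an optimization problem, each of them may be able to measure its gradient only at its current output. The embedded design of [2] lets a primal–dual generator produce references, which local controllers track. Tang [1] extended this design to linearly parameterized unknown dynamics and proved convergence when the time constant $\varepsilon$ of the trackers is sufficiently small. His bound involves the constants of a converse Lyapunov function, but it does not involve the basis functions. Thus there is a range of $\varepsilon$ that works for all unknown dynamics at once. We ask how large this range is, and whether adaptation shrinks it.

Related work gives sufficient conditions. More general uncertainties are handled in [3] with gradients evaluated at the references, and in [4] by a small-gain design. Explicit bounds on time-scale separation are derived from Lyapunov constants in [5], including for saddle-point flows, and from contraction rates in [6]. A dominance condition that needs no separation is given in [7]. The bounds in [5–7] require an exponentially stable or contracting fast subsystem. An adaptive tracker need not be one, since its estimate can retain an error indefinitely. We know of no earlier matching upper and lower bounds for this loop.

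This paper makes three contributions. First, for common orders and gains, we prove that the worst-case threshold has order

$$\frac{1}{M+\mu\,\kappa^{1/(2q)}} .$$

Neither the number of agents nor the algebraic connectivity appears. Second, we identify the obstruction. The estimate collects energy from a slow network oscillation and returns it in short bursts that sustain the oscillation. Third, we show that the factor involving $\kappa$ requires adaptation, nonquadratic costs and an undamped generator together.

Our stability proof uses the multipliers of Zames and Falb [8] and a continuation argument in the manner of [9]. The construction of counterexamples is in the spirit of converse passivity theorems [10]. Bursting in adaptive control is classically attributed to disturbances and a lack of excitation [11]. Here it occurs with an exact model and a persistently exciting basis function.

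Section 2 states the problem, Section 3 contains the results and proofs, Section 4 evaluates them on the example of [1], and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $H^k$ is the Sobolev space. We write $D=\mathrm d/\mathrm dt$ and $j=\sqrt{-1}$. A function of the frequency $\omega$ acts on signals as a Fourier multiplier.

## 2 Problem formulation

Consider $N\ge2$ agents with scalar outputs,

$$y_i^{(n)}=\theta_i^{\mathrm T}p_i(x_i,t)+u_i,\qquad x_i=\mathrm{col}(y_i,\dots,y_i^{(n-1)}),\tag{1}$$

where $\theta_i$ is unknown. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$, and $y^*$ minimizes $\sum_i f_i$.

**Assumption 1.** Each $p_i$ is continuous, locally Lipschitz in $x_i$, and bounded on bounded sets of $x_i$ uniformly in $t$.

**Assumption 2.** Each $f_i$ is $m$-strongly convex and $f_i'$ is $M$-Lipschitz, where $0<m\le M$.

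**Assumption 3.** The weighted graph is undirected and connected.

Let $L$ be the Laplacian, $\mu$ its largest eigenvalue, and $\kappa=M/m$. Fix gains $k=\mathrm{col}(k_1,\dots,k_n)$ such that the companion matrix $A$ with last row $k^{\mathrm T}$ is Hurwitz. Let $A^{\mathrm T}P+PA=-2I$, and let $b_1,b_2$ be the first and last unit vectors of $\mathbb R^n$. The controller of [1] is

$$\begin{aligned}
u_i&=-\hat\theta_i^{\mathrm T}p_i+\varepsilon^{-n}k^{\mathrm T}\xi_i,&\dot{\hat\theta}_i&=p_i\,b_2^{\mathrm T}P\xi_i,\\
\dot r_i&=-f_i'(y_i)-(L\lambda)_i,&\dot\lambda_i&=(Lr)_i,
\end{aligned}\tag{2}$$

where $\xi_i=\mathrm{col}(y_i-r_i,\ \varepsilon\dot y_i,\dots,\varepsilon^{n-1}y_i^{(n-1)})$.

We say that the controller *succeeds* if every closed-loop solution is bounded on $[0,\infty)$ and satisfies $y_i\to y^*$ for all $i$. We call $\varepsilon$ *safe* if (2) succeeds for all parameters, basis functions and costs allowed by Assumptions 1 and 2.

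**Problem 1.** Given $k$, $L$, $m$ and $M$, determine $\varepsilon^*=\inf\{\varepsilon>0:\varepsilon\text{ is not safe}\}$.

**Remark 1.** An adaptation gain $\Lambda_i\succ0$ does not change $\varepsilon^*$. It is absorbed by replacing $(p_i,\theta_i)$ with $(\Lambda_i^{1/2}p_i,\Lambda_i^{-1/2}\theta_i)$.

## 3 Main Results

Assumptions 1–3 are in force throughout this section.

### 3.1 Energy Balance

Put $\bar\theta_i=\theta_i-\hat\theta_i$. Measure time in units of $\varepsilon$, and multiply $p_i$ by $\varepsilon^{(n+1)/2}$ and $\bar\theta_i$ by $\varepsilon^{(n-1)/2}$. This gives the same system with $\varepsilon=1$ and with $(f_i,L)$ replaced by $(\varepsilon f_i,\varepsilon L)$. All lemmas and proofs use this normalization unless $\varepsilon$ is displayed.

Measure $y_i$ and $r_i$ from $y^*$, and measure $\lambda$ from the equilibrium having the same mean as $\lambda(0)$. With $g_i(y_i)=f_i'(y^*+y_i)-f_i'(y^*)$, the closed loop becomes

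$$\dot\xi_i=A\xi_i-b_1\dot r_i+b_2w_i,\qquad \dot r=-g(y)-L\lambda,\qquad\dot\lambda=Lr,\qquad \mathbf 1^{\mathrm T}\lambda=0,\tag{3}$$

$$w_i=\bar\theta_i^{\mathrm T}p_i,\qquad \dot{\bar\theta}_i=-p_iv_i,\qquad v_i=b_2^{\mathrm T}P\xi_i.\tag{4}$$

Write $z=\mathrm{col}(\xi,r,\lambda)$. Define

$$a(s)=\frac{s^n-\sum_{l=1}^nk_ls^{l-1}}{-k_1},\qquad c(s)=-k_1\sum_{l=1}^nP_{nl}s^{l-1},\qquad \sigma=\frac{a+c}2,\qquad d=\frac{a-c}2 .$$

The $(1,1)$ entry of the Lyapunov equation gives $k_1P_{n1}=-1$. Hence $\sigma(0)=1$ and $d(0)=0$, and both polynomials have degree $n$. Let $d_qs^q$ be the lowest nonzero term of $d$. The quantity that governs our problem is

$$\Gamma=\kappa\,d_q^2\,(\varepsilon\mu)^{2q}.$$

**Lemma 1.** *Let $S(\omega)=\sum_{l=0}^{n-1}\omega^{2l}$. Then*

$$|\sigma(j\omega)|^2-|d(j\omega)|^2=S(\omega),\tag{5}$$

*and along (3)–(4),*

$$-\tfrac12D|\bar\theta_i|^2=w_iv_i=(\sigma(D)y_i-r_i)^2-(d(D)y_i)^2.\tag{6}$$

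*Every $q\in\{1,\dots,n\}$ occurs for some gains, and $q=1$ outside a proper algebraic set of gains.*

**Proof.** For $x=\mathrm{col}(1,j\omega,\dots,(j\omega)^{n-1})$ we have $(j\omega I-A)x=-k_1a(j\omega)b_2$. Multiplying by $x^*P$ and taking real parts gives $\mathrm{Re}(a\bar c)=S$, which is (5). Equation (6) follows from $w_i=-k_1(a(D)y_i-r_i)$ and $v_i=-(c(D)y_i-r_i)/k_1$.

Given $q$, start from $d=s^q+s^n$. Let $\sigma$ be the real Hurwitz spectral factor of $S+|d|^2$ with $\sigma(0)=1$. It has the same leading coefficient as $d$. For $0\le\tau\le1$, the polynomial $\sigma+\tau d$ has degree $n$ and no imaginary zeros. Thus $a=\sigma+d$ is Hurwitz and defines gains.

Both the resulting $c$ and $\sigma-d$ have degree less than $n$ and solve $\mathrm{Re}(a\bar c)=S$. They coincide because $a(s)$ and $a(-s)$ are coprime. Finally, $d'(0)$ is rational in $k$, and it is not identically zero because $q=1$ occurs. ∎

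With $\nu=|Pb_1|$, we also have the following inequality, as in [1]:

$$D\big(\xi_i^{\mathrm T}P\xi_i+|\bar\theta_i|^2\big)=-2|\xi_i|^2-2\xi_i^{\mathrm T}Pb_1\dot r_i\le-|\xi_i|^2+\nu^2\dot r_i^2.\tag{7}$$

**Lemma 2.** *Solutions of (3)–(4) exist for all $t\ge0$. If $z\in L_2[0,\infty)$, then the solution is bounded and $z\to0$.*

**Proof.** The function $V=\sum_i(\xi_i^{\mathrm T}P\xi_i+|\bar\theta_i|^2)+|r|^2+|\lambda|^2$ satisfies $\dot V\le K|z|^2$ for some $K$. This gives global existence, and boundedness when $z\in L_2$. In that case $\dot z$ is bounded by Assumption 1, and Barbalat's lemma applies. ∎

### 3.2 Solvability Analysis

We first prove an estimate for square-integrable signals. It covers two cases, which will correspond to adaptive and known dynamics:

- **(A)** $G=\overline{\sigma(j\omega)}/S$ and $E=|d(j\omega)|/\sqrt S$, with $\Gamma\le4-\eta$.
- **(B)** $G=1/a(j\omega)$ and $E=0$, with $\kappa$ arbitrary.

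In both cases $G$ is smooth and nowhere zero, and $G(0)=1$. Moreover, $\sqrt S|G|\le C(1+|\omega|)$ and $E\le C|\omega|$.

**Lemma 3.** *For $\eta\in(0,1]$ there is $\delta>0$, depending only on $k$ and $\eta$, with the following property in cases (A) and (B). Let $M+\mu\le\delta$. Suppose that $y\in H^n$ and $r,\lambda\in H^1$ satisfy $\mathbf 1^{\mathrm T}\lambda=0$ and*

$$\|\dot r+g(y)+L\lambda\|\le B,\qquad\|\dot\lambda-Lr\|\le B,\qquad\|\sqrt S(y-Gr)\|\le\|Er\|+B.\tag{8}$$

*Then $\|z\|\le KB$. The constant $K$ depends only on $k$, $\eta$, and positive lower bounds for $m$ and for the nonzero eigenvalues of $L$.*

**Proof.** Write $g=g(y)$, $\psi=g-my$, $e=y-Gr$, and $Q=m\|y\|^2+\|\psi\|^2/M$. Then

$$\|g\|^2\le(m+M)Q\le2\delta Q,\qquad\|y\|\,\|g\|\le(1+\sqrt\kappa/2)\,Q.\tag{9}$$

We choose small constants $\beta<1/2$, $\Omega$ and $\delta$, in this order. Constants $C$ are independent of $\delta$, the costs and the graph.

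*Step 1: a multiplier that cancels the phase of $G$.* Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Set

$$\mathcal M(\omega)=\big(1-\beta e^{-|\omega|/\Omega}\big)\Big(1+\chi(\omega/\Omega)\big(G(\omega)^{-1}-1\big)\Big).$$

Let $h_0(t)=1/(\pi(1+t^2))$. Its Fourier transform is $e^{-|\omega|}$, and $h_0*h_0\le2h_0$.

The function $\chi(\omega)(G(\Omega\omega)^{-1}-1)$ vanishes at zero, has fixed compact support, and is $O(\Omega)$ in $C^2$. It is therefore the transform of a real function $\ell$ with $\int\ell=0$ and $|\ell|\le O(\Omega)h_0$. Now $1-\mathcal M(\Omega\omega)$ is the transform of $\beta h_0-\ell+\beta h_0*\ell$, which is nonnegative for small $\Omega$. Fix such an $\Omega$. Then

$$\mathcal Mx=x-h*x,\qquad h\ge0,\qquad\textstyle\int h=\beta.$$

Put $\zeta=y-\psi/M$. The map $y_i\mapsto\zeta_i$ has slopes in $[1/\kappa,1]$. Hence $\psi_i=F_i'(\zeta_i)$ for a convex function $F_i$ lying between zero and a multiple of $\zeta_i^2$. Integrating

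$$\psi_i(t)\big(\zeta_i(t)-\zeta_i(t-\tau)\big)\ge F_i(\zeta_i(t))-F_i(\zeta_i(t-\tau))$$

gives $\langle\zeta(\cdot-\tau),\psi\rangle\le\langle\zeta,\psi\rangle$. Thus $\langle\mathcal M\zeta,\psi\rangle\ge(1-\beta)\langle\zeta,\psi\rangle\ge0$, and

$$\langle\mathcal My,g\rangle=m\langle\mathcal My,y\rangle+\tfrac1M\langle\mathcal M\psi,\psi\rangle+\langle\mathcal M\zeta,\psi\rangle\ge(1-\beta)Q.\tag{10}$$

*Step 2: the generator is lossless.* Let $\rho_1,\rho_2$ be the first two residuals in (8), and let hats denote Fourier transforms. Then

$$\mathrm{Re}\,\hat r^*\hat g=\mathrm{Re}(\hat r^*\hat\rho_1+\hat\lambda^*\hat\rho_2),\qquad(L^2-\omega^2I)\hat r=j\omega(\hat\rho_1-\hat g)-L\hat\rho_2.\tag{11}$$

The second identity yields

$$|\omega|\,|\hat r|\le C(|\hat g|+|\hat\rho_1|+|\hat\rho_2|)\qquad\text{for }|\omega|\ge(1+\beta)\mu.\tag{12}$$

Take $2\delta\le\Omega$. For $|\omega|\le\Omega$, the product $\mathcal MG$ is real and lies in $(0,1)$, so we use the first identity in (11). For $|\omega|>\Omega$, we use $|\mathcal MG|\le C|\omega|$ and (12). Together they give

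$$\langle\mathcal MGr,g\rangle\le2B\|z\|+C(\|g\|^2+B^2).\tag{13}$$

*Step 3: closing the estimate.* Let $\gamma=|d_q|\mu^q$ in case (A) and $\gamma=0$ in case (B). For small $\delta$, we have $E\le(1+\beta)^{q+1}\gamma$ and $|G|^{-1}\le1+\beta$ on the band $|\omega|<(1+\beta)\mu$. Using $r=G^{-1}(y-e)$ on this band and (12) outside it, we obtain

$$\|Er\|\le(1+\beta)^{q+2}\gamma(\|y\|+\|e\|)+C(\|g\|+B).$$

Since $\gamma\le C\delta$, the term in $\|e\|$ can be absorbed in (8):

$$\|e\|\le\|\sqrt Se\|\le(1+\beta)^{q+3}\gamma\|y\|+C(\|g\|+B).\tag{14}$$

Combine (9), (10), (13) and (14) with $\langle\mathcal Me,g\rangle\le(1+\beta)\|e\|\|g\|$. The result is

$$(1-\beta)Q\le\Big[(1+\beta)^{q+4}\frac{\gamma\sqrt\kappa}2+C\delta\Big]Q+CB(B+\|z\|).$$

We have $\gamma\sqrt\kappa\le\sqrt{4-\eta}<2$. Choosing $\beta$ and then $\delta$ small gives $Q\le CB(B+\|z\|)$.

It remains to show $\|z\|\le K(\sqrt Q+B)$. Bounds of this form hold for $y$, $g$ and $\sqrt Se$ by the definition of $Q$, (9) and (14). They hold for $r$ and $\dot r$ by the same splitting of frequencies. They hold for $\lambda$ by the first inequality in (8) and $\mathbf 1^{\mathrm T}\lambda=0$. Finally, $\|\sqrt Sy\|\le\|\sqrt Se\|+C(\|r\|+\|\dot r\|)$ bounds the derivatives of $y$. ∎

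The estimate applies only to signals already known to decay. We remove this restriction first for known dynamics. To *cut off* a solution will mean multiplying $(y,r,\lambda)$ by a fixed smooth function equal to zero for $t\le0$ and to one for $t\ge1$.

**Lemma 4.** *There is $\delta_0>0$, depending only on $k$, such that system (3) with $w=0$ is globally exponentially stable whenever $M+\mu\le\delta_0$.*

**Proof.** Take $\delta_0$ from Lemma 3 with $\eta=1$. Replace $(g,L)$ by $(\tau g,\tau L)$, and let $\mathcal T$ be the set of $\tau\in(0,1]$ for which the system is globally exponentially stable. The vector fields are uniformly globally Lipschitz, and two of them differ by at most $K|\tau-\tau'||z|$. By Gronwall's inequality on an interval over which all solutions shrink by half, $\mathcal T$ is relatively open.

For small fixed $\alpha>0$, the function $V_0=|r|^2+|\lambda|^2+\alpha r^{\mathrm T}L\lambda$ is positive definite and satisfies

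$$\dot V_0/\tau=-2r^{\mathrm T}g+\alpha(|Lr|^2-|L\lambda|^2-g^{\mathrm T}L\lambda)\le-K^{-1}(|r|^2+|\lambda|^2)+K|\xi|^2.$$

Also $D\sum_i\xi_i^{\mathrm T}P\xi_i\le-|\xi|^2+K\tau^2|z|^2$. The sum of these two functions shows that $\mathcal T$ contains all small $\tau$.

For $\tau\in\mathcal T$, cut off a solution. The two generator residuals and $a(D)y-r$ are then supported in $[0,1]$ and bounded by $K|z(0)|$. Since $\sqrt S/a$ is bounded, case (B) of Lemma 3 gives

$$\int_0^\infty|z|^2\le K|z(0)|^2,$$

with $K$ locally uniform on $(0,1]$. By continuous dependence on finite intervals, this bound passes to limit points of $\mathcal T$ in $(0,1]$. It implies exponential stability, because $U(t)=\int_t^\infty|z|^2$ satisfies $\dot U\le-U/K$ and $|z(t+1)|^2\le KU(t)$. Hence $\mathcal T$ is also relatively closed, and $1\in\mathcal T$. ∎

**Theorem 1.** *For $\eta\in(0,1]$ there is $\delta>0$, depending only on $k$ and $\eta$, such that $\varepsilon$ is safe whenever $\varepsilon(M+\mu)\le\delta$ and $\Gamma\le4-\eta$.*

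**Proof.** Take $\delta$ small enough for Lemmas 3 and 4. Follow a solution up to a time $T>1$, continue it with $w=0$, and cut it off. By Lemma 4, the resulting signals lie in the spaces required by Lemma 3. Their generator residuals are supported in $[0,1]$ and do not depend on $T$.

Consider $J=\|\sigma(D)y-r\|^2-\|d(D)y\|^2$. The contribution of $[0,1]$ is independent of $T$. By (6), the contribution of $[1,T]$ is at most $\frac12\sum_i|\bar\theta_i(1)|^2$, and that of $[T,\infty)$ is zero. Completing the square with (5) gives, in case (A),

$$J=\|\sqrt S(y-Gr)\|^2-\|Er\|^2.$$

Thus (8) holds with $B$ independent of $T$. Lemma 3 bounds $\int_1^T|z|^2$ uniformly in $T$, and Lemma 2 completes the proof. ∎

**Remark 2.** Theorem 1 also holds when the agents take different orders and gains from a fixed finite list, with $\Gamma$ replaced by $\max_i\Gamma_i$. Then $G,E,S,\mathcal M$ become diagonal matrices. The proof is unchanged because $\mathcal MG$ remains a real multiple of the identity for $|\omega|\le\Omega$.

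### 3.3 Bursting and Parameter Drift

The next lemma shows that the balance (6) is the only constraint that adaptation places on a periodic motion.

**Lemma 5.** *Let $g:\mathbb R\to\mathbb R$ be smooth, linear on $(-\infty,1]$, and such that $g(0)=0$ and $m\le g'\le M$. Suppose that smooth scalar $T$-periodic functions $y,r,\lambda$, with $y$ nonconstant, satisfy*

$$\dot r=-g(y)-\mu\lambda,\qquad\dot\lambda=\mu r,\tag{15}$$

$$J_T:=\int_0^T\big[(\sigma(D)y-r)^2-(d(D)y)^2\big]\,\mathrm dt\le0.$$

*Then there are smooth costs satisfying Assumption 2, and a smooth periodic scalar basis function $p(t)$ common to all agents, for which the closed loop has a periodic solution with nonconstant output. If $J_T<0$, there is also a smooth scalar $p(t)\to0$ for which some solution has nonconstant periodic output and $|\hat\theta(t)|$ grows like $\sqrt t$.*

**Proof.** Let $L\alpha=\mu\alpha$ with $\alpha\ne0$. Define $f_i'(x)=\alpha_ig(x/\alpha_i)$ if $\alpha_i\ne0$, and $f_i'(x)=mx$ otherwise. These costs satisfy Assumption 2, and $y^*=0$. Put

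$$w=-k_1(a(D)y-r),\qquad v=-\frac{c(D)y-r}{k_1},\qquad\vartheta(t)=\Big(K-2\int_0^twv\Big)^{1/2},\qquad p=\frac w\vartheta .$$

Since $\int_0^Twv=J_T\le0$, a large $K$ makes $\vartheta\ge1$ for $t\ge0$. We have $\vartheta p=w$ and $\dot\vartheta=-pv$. Hence $(y_i,r_i,\lambda_i,\bar\theta_i)=\alpha_i(y,r,\lambda,\vartheta)$ solves (3)–(4), whatever the true parameters are. If $J_T=0$, everything is periodic. If $J_T<0$, then $\vartheta$ grows like $\sqrt t$ and $p\to0$.

To obtain a periodic solution when $J_T<0$, note that $(g^{-1}(g(y)-\tau),\,r,\,\lambda+\tau/\mu)$ solves (15) for every $\tau\ge0$. Its first component is nonconstant and equals $(g(y)-\tau)/g'(0)$ for large $\tau$. Since $\sigma(0)=1$ and $d(0)=0$, the corresponding $J_T$ tends to $+\infty$. By continuity, it vanishes for some $\tau$. ∎

We now construct such a motion. The output oscillates with amplitude about one, in a region where the cost has curvature $m$. By (6), this steadily increases $|\bar\theta|^2$. Once in many oscillations, the stored amount is spent to throw the output from $-1$ to about $3$, where the curvature is nearly $M$. The gradient measured there restores the amplitude.

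**Theorem 2.** *For $\eta\in(0,1]$ there is $\delta>0$, depending only on $k$ and $\eta$, such that $\varepsilon$ is not safe whenever $\varepsilon(M+\mu)\le\delta$ and $\Gamma\ge8+\eta$. Both behaviors in Lemma 5 occur, and the periodic basis function is persistently exciting.*

**Proof.** *Step 1: the shape of a burst.* Choose $\beta>0$ and smooth functions $\varphi,\chi,Y$ such that:

- $\varphi=0$ on $(-\infty,1+\beta]$ and $0\le\varphi'\le1-\beta$;
- $\chi$ has compact support and values in $[0,1]$;
- $Y$ has values in $[1,3]$, and $Y=1$ wherever $\chi<1$.

With $I_0=\int\varphi(Y(t))\,\mathrm dt$, we also require

$$\big\|\sigma(D)[\chi(Y+1)]\big\|^2<(8+\eta)I_0.\tag{16}$$

To achieve this, take $\varphi(x)$ close to $x-1$ on $[1,3]$. Take $\chi$ and $(Y-1)/2$ close in $L_1$ to the indicator of $[0,1]$. Then $\|\chi(Y+1)\|^2/I_0$ is close to $16/2=8$. Stretching $\chi$ and $Y$ in time preserves this ratio and makes the derivative terms in (16) relatively negligible.

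These functions are now fixed. Below, $o(1)$ refers to $\delta\to0$, uniformly in time and in all data satisfying the hypotheses. From $\Gamma\ge8$ we get $\kappa\mu\to\infty$. In particular,

$$g(x)=mx+M\varphi(x)$$

has slopes in $[m,M]$ for small $\delta$. Let $T$ be the least multiple of $2\pi/\mu$ with $T\ge2\kappa I_0$. Then

$$T=2\kappa I_0(1+o(1)),\qquad1/T=o(1),\qquad mT=o(1).$$

Extend $\chi$ and $Y$ from $[-T/2,T/2]$ with period $T$.

*Step 2: an exact periodic solution.* For a continuous $T$-periodic function $x$, let

$$(\Pi x)(t)=\frac2T\int_{-T/2}^{T/2}x(\tau)\cos\mu(t-\tau)\,\mathrm d\tau$$

be its component at frequency $\mu$, and put $x^\perp=x-\Pi x$. The function

$$r+j\lambda=-\int_0^te^{j\mu(t-\tau)}x^\perp(\tau)\,\mathrm d\tau$$

is $T$-periodic and solves $\dot r=-x^\perp-\mu\lambda$, $\dot\lambda=\mu r$. Define $Zx=r^\perp$, so that $\|Zx\|_\infty\le9\int_0^T|x|$. Free oscillations may be added to this solution. Hence $Zx$ plus any sinusoid of frequency $\mu$ is again the first component of a periodic solution.

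By (5), $\sigma$ has no imaginary zeros. Thus $D^l\sigma(D)^{-1}$ is convolution with a fixed finite measure for $0\le l\le n$. For continuous $T$-periodic $\rho$, set

$$y_\rho=\rho+\chi(Y-\rho),$$

$$\Phi(\rho)=-\Pi\big[\chi(Y-\rho)+\kappa\varphi(Y)\big]+\sigma(D)^{-1}Z\big[my_\rho+M\varphi(Y)\big].$$

The affine map $\Phi$ has Lipschitz constant $O(1/T+mT)=o(1)$ in the supremum norm. Moreover, $\kappa\Pi\varphi(Y)=\cos\mu t+o(1)$, so $\Phi(0)=-\cos\mu t+o(1)$. Therefore $\Phi$ has a fixed point, and

$$\rho=-\cos\mu t+o(1),\qquad\rho^{(l)}=o(1)\quad(1\le l\le n).\tag{17}$$

The derivative bounds hold because the first term of $\Phi(\rho)$ is a bounded sinusoid of frequency $\mu=o(1)$, while $Z[my_\rho+M\varphi(Y)]=o(1)$. Since $Z$ gains one derivative, $\rho$ is smooth.

Put $y=y_\rho$. Where $\chi=1$, we have $y=Y$. Elsewhere $Y=1$ and $y\le1+\beta$. Thus $\varphi(y)=\varphi(Y)$ everywhere, and $g(y)=my+M\varphi(Y)$.

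Applying $\Pi$ to $\rho=\Phi(\rho)$ gives $\Pi y=-\kappa\Pi\varphi(Y)$, that is, $\Pi g(y)=0$. The function $r=\sigma(D)\rho$ is $Z[g(y)]$ plus a sinusoid of frequency $\mu$. Hence (15) holds for some periodic $\lambda$.

*Step 3: the balance.* We have $\sigma(D)y-r=\sigma(D)[\chi(Y-\rho)]$. By (17), the integral of its square over a period tends to the left side of (16). On the other hand, $\Pi y=-\cos\mu t+o(1)$, so $y$ is nonconstant and

$$\int_0^T(d(D)y)^2\ge|d(j\mu)|^2\int_0^T(\Pi y)^2=(1+o(1))\,d_q^2\mu^{2q}\,\frac T2=(1+o(1))\,\Gamma I_0.$$

Thus $J_T<0$ for small $\delta$, and Lemma 5 applies. The periodic basis function is not identically zero, by Lemma 4. Being scalar and periodic, it is persistently exciting. ∎

We can now answer Problem 1.

**Theorem 3.** *There are $c_1,c_2>0$, depending only on $k$, such that for every connected undirected graph with $N\ge2$ and all $0<m\le M$,*

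$$\frac{c_1}{M+\mu\kappa^{1/(2q)}}\le\varepsilon^*\le\frac{c_2}{M+\mu\kappa^{1/(2q)}}.\tag{18}$$

*If $m\to0$ while $M$ and the graph are fixed, then*

$$4-o(1)\le\kappa\,d_q^2\,(\varepsilon^*\mu)^{2q}\le8+o(1).\tag{19}$$

**Proof.** Theorem 1 gives the lower bound in (18). In the limit of (19), bounded $\Gamma$ forces $\varepsilon\to0$, so (19) follows from Theorems 1 and 2.

For the upper bound, choose $\omega_0,\tau_0>0$ such that

$$\mathrm{Re}\Big[(a(j\omega_0)-j\tau_0)\,\overline{(c(j\omega_0)-j\tau_0)}\Big]\le0.$$

If $n\ge2$, the phase of the Hurwitz polynomial $a$ passes through $\pi/2$, and we can arrange $a(j\omega_0)=j\tau_0$. If $n=1$, take $\omega_0=3|k_1|$ and $\tau_0=1$.

Let $\varepsilon>0$ solve $\tau_0(\omega_0^2-\varepsilon^2\mu^2)=\varepsilon M\omega_0$. Then $\varepsilon\mu\le\omega_0$ and $\varepsilon M\le\tau_0\omega_0$. In normalized time, $y=\cos\omega_0t$ and $r=-\tau_0\sin\omega_0t$ give a solution of (15) with $g(x)=\varepsilon Mx$ and eigenvalue $\varepsilon\mu$. This solution has $J_T\le0$, so Lemma 5 yields $\varepsilon^*\le C/(M+\mu)$.

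Next let $\varepsilon_1$ be the value at which $\Gamma=9$, and take $\delta$ from Theorem 2 with $\eta=1$. If $\varepsilon_1(M+\mu)\le\delta$, then $\varepsilon^*\le\varepsilon_1$. Otherwise $\varepsilon^*\le C/(M+\mu)\le C\varepsilon_1/\delta$. Hence both $\varepsilon^*M$ and $\varepsilon^*\mu\kappa^{1/(2q)}$ are bounded in terms of $k$ alone. ∎

### 3.4 Removing the Condition Number

By Lemma 4, the condition $\varepsilon(M+\mu)\le\delta_0$ suffices for known dynamics, whatever $\kappa$ is. The next result gives three other situations in which $\kappa$ plays no role. The modifications in (a) and (c) are the usual model-following error [13] and the proportional coupling of Wang and Elia [12].

**Theorem 4.** *For every $\kappa$ and all basis functions satisfying Assumption 1, the controller succeeds in each of the following cases.*

*(a) In the adaptation law only, $\xi_i$ is replaced by $\xi_i-\xi_i^0$, where $\dot\xi_i^0=A\xi_i^0/\varepsilon-b_1\dot r_i$; and $\varepsilon(M+\mu)\le\delta_0$.*

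*(b) The controller is unchanged, the costs are quadratic, and $\varepsilon\nu\max\{2\mu,4M/3\}<1$.*

*(c) The term $-Lr$ is added to $\dot r$, and $\varepsilon\nu M<\sqrt3/2$.*

**Proof.** (a) For $\tilde\xi_i=\xi_i-\xi_i^0$ we have $D(\tilde\xi_i^{\mathrm T}P\tilde\xi_i+|\bar\theta_i|^2)=-2|\tilde\xi_i|^2$. Thus $\tilde\xi$ and $\bar\theta$ are bounded, and $\tilde\xi\in L_2$. The state $(\xi^0,r,\lambda)$ obeys the system of Lemma 4 with an additive perturbation of size at most $K|\tilde\xi|$. That system is globally Lipschitz and exponentially stable, hence input-to-state stable. All signals are therefore bounded. Barbalat's lemma gives $\tilde\xi\to0$, and so $z\to0$.

(b) Write $g=Hy$ with $H$ diagonal, and put $e=y-r$. The generator is a linear system with input $e$. It is exponentially stable, as the function $V_0$ in Lemma 4 shows. Except at finitely many frequencies, its response from $H^{1/2}e$ to $H^{1/2}\dot r$ is

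$$-j\omega(I+X)^{-1}X,\qquad X=j\omega H^{1/2}(L^2-\omega^2I)^{-1}H^{1/2}.$$

Since $X$ is skew-Hermitian, this response has norm at most $|\omega|\min\{1,|X|\}$. That is at most $2\mu$ for $|\omega|\le2\mu$, and at most $4M/3$ otherwise.

Sum (7) with weights $H_{ii}$ and integrate. This bounds the weighted $L_2$ gain from $\dot r$ to $\xi$ by $\nu$. The product of the two gains is less than one, so $\xi\in L_2$. Then $z\in L_2$, and Lemma 2 applies.

(c) Again put $e=y-r$. Since $y^{\mathrm T}g\ge|g|^2/M$,

$$D(|r|^2+|\lambda|^2)\le-2r^{\mathrm T}g\le-|g|^2/M+M|e|^2.$$

Thus the $L_2$ gain from $e$ to $g$ is at most $M$. Along an eigenvector of $L$ with eigenvalue $\mu_l$, the transfer function from $g$ to $\dot r$ is $-s^2/(s^2+\mu_ls+\mu_l^2)$. It is stable with gain $2/\sqrt3$ when $\mu_l>0$, and $\dot r=-g$ in the direction with $\mu_l=0$.

By (7) and the small-gain condition, $\xi$, $g$ and $\dot r$ lie in $L_2$. So do $y$, $r$ and $\lambda$, because $|y|\le|g|/m$ and $L\lambda=-\dot r-g-Lr$. The proof of Lemma 2 applies unchanged. ∎

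## 4 Example

The example in [1] has four second-order agents with $k_1=k_2=-4$. Its graph has Laplacian eigenvalues $0,1,3,4$, so $\mu=4$. Direct calculation gives

$$P=\begin{bmatrix}9/4&1/4\\1/4&5/16\end{bmatrix},\qquad a=1+s+\frac{s^2}4,\qquad c=1+\frac{5s}4,\qquad d=\frac{s^2-s}8 .$$

For general second-order gains, $q=2$ holds exactly when $k_2^2=k_1(k_1-1)$. We can therefore change the exponent by moving $k_2$ from $-4$ to $-\sqrt{20}\approx-4.47$. With $M$ fixed and $m\to0$, formula (19) gives the following ranges, up to factors $1+o(1)$.

| $(k_1,k_2)$ | $d(s)$ | $q$ | Range containing $\varepsilon^*$ |
|---|---|---|---|
| $(-4,-4)$ | $(s^2-s)/8$ | 1 | $[4,\ 4\sqrt2]\cdot\kappa^{-1/2}$ |
| $(-4,-\sqrt{20})$ | $s^2/8$ | 2 | $[1,\ 2^{1/4}]\cdot\kappa^{-1/4}$ |

With the original gains we have $\nu=\sqrt{82}/4$. After adding the term $-Lr$, Theorem 4(c) shows that $\varepsilon\le0.38/M$ suffices for every $\kappa$ and every connected undirected graph.

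## 5 Conclusions

For agents with common orders and gains, we determined the worst-case threshold of the controller in [1] up to constants. Adaptation introduces a power of the condition number. Its exponent is set by the order to which the feedback polynomial $a$ and the adaptation polynomial $c$ agree at the origin.

The gap between the constants 4 and 8 in (19) remains open. Our counterexamples use time-varying basis functions chosen for the given data, and we do not claim that their periodic solutions are attracting. The thresholds for time-invariant basis functions, and matching counterexamples for unequal agents, also remain to be found.
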